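\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\He}{\mathsf{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Lift once, then refine: optimal rates for\\ nonlinear models with Gaussian regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a structured signal from nonlinear, possibly even, functions of Gaussian measurements. Thrampoulidis and Rawat showed that a lifted least-squares program has error of order $\Gamma/\sqrt m$, where $\Gamma$ is the complexity of a cone of matrices. We show that the lifted geometry need not enter the error rate, and that the exponent $1/2$ is often not optimal. Our method solves one lifted program and then makes a few projections in the original space. Under the same moment assumptions, and for any convex constraint, $\Gamma$ is replaced by a Gaussian width $\omega$ in $\R^n$. For any link whose squared Hellinger modulus $h$ obeys a mild growth condition, $O(\omega^2/h(r))$ measurements beyond those of the lifted step give accuracy $r$. We prove a lower bound for each such link, which matches this up to constants for sparse and for unstructured signals. The resulting error rates include every power $m^{-1/\alpha}$, $0<\alpha\le2$.
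\end{abstract}

\section{Introduction}

The task is to estimate a unit vector $x_0\in\R^n$, $n\ge2$, from $m$ independent pairs
\begin{equation}\label{eq:model}
a_i\sim\Nn(0,I),\qquad y_i\sim p(\cdot\mid a_i^Tx_0),\qquad i=1,\dots,m.
\end{equation}
We call the kernel $p$ the \emph{link}. Examples are noisy intensities, quantized magnitudes and Poisson counts. An even link hides the sign of $x_0$, so we measure the error by $\dist(x,x_0)=\min_\pm\|x\pm x_0\|_2$. We want a tractable method that makes full use of both the structure of $x_0$ and the information carried by the link.

\subsection{Prior art}

Let $\gamma\sim\Nn(0,1)$ and $y\sim p(\cdot\mid\gamma)$. If $\E[\gamma y]\ne0$, the generalized Lasso has error of order $\omega/\sqrt m$, where $\omega$ is the Gaussian width of a tangent cone in $\R^n$ \cite{PV}. This excludes even links. To treat them, Thrampoulidis and Rawat \cite{TR} use the second Hermite coefficient of the link. Put
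\[
\mu=\tfrac12\E[(\gamma^2-1)y],\qquad \eta=y-\mu(\gamma^2-1),
\]
\[
\tau^2=\E\eta^2,\qquad\upsilon^2=\E[\gamma^2\eta^2],\qquad\chi^2=\E[(\gamma^2-1)^2\eta^2].
\]
Let $\Kc$ be a closed convex subset of $\{X\succeq0:\tr X\le1\}$ that contains $X_0=x_0x_0^T$ and encodes the prior information. For $\mu>0$, their estimator minimizes $\sum_i(y_i-\inp{a_ia_i^T-I}{X})^2$ over $\mu\Kc$. Their main theorem \cite[Thm.~2.2]{TR} states that, if $m\gtrsim\Gamma^2$, then with high probability
\begin{equation}\label{eq:TR}
\|\widehat X-\mu X_0\|_F\lesssim\frac{\tau\Gamma+\chi+\upsilon\min\{\sqrt n,\omega_g\}}{\sqrt m},
\qquad\Gamma=\min\{\sqrt n,\gamma_1+\gamma_2\}.
\end{equation}
Here $\gamma_1,\gamma_2$ and $\omega_g$ are the Talagrand functionals and the Gaussian width of the tangent cone of the matrix constraint. For $k$-sparse signals they obtain error $\tau k\log(n/k)/\sqrt m$ from $m\gtrsim k^2\log(n/k)$ measurements.

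\medskip\noindent\textbf{What is lost by lifting?} The bound \eqref{eq:TR} measures the geometry in the space of matrices, which costs about $\sqrt k$ in the sparse case. It also treats everything other than the quadratic part of the link as noise. The jumps of a quantizer, for example, are counted as noise, although they are its most informative feature.

\subsection{Our contribution}

We remove both losses. Let $u$ be a unit vector and $t=a^Tu$. Let $\psi(y,t)$ be a bounded Borel function that is Lipschitz in $t$, and let $\psi'$ be a fixed Borel version of its derivative in $t$. Gaussian integration by parts shows that $\E[\psi a-\psi'u]$ is a multiple of $x_0$, whatever the link. So every $\psi$ suggests an update of $u$. Which $\psi$ is best depends on the link and on the current error $r$, and we let the data choose. Define
\[
S\psi=t\psi-\psi',\qquad q_r\psi=\psi^2+r^2(t\psi)^2+r^2(\psi')^2 .
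\]
We call $\psi$ a \emph{test function at scale $r$} if $q_r\psi\le1$ everywhere. A \emph{dictionary} is a finite nonempty set of test functions that is closed under the reflection $\psi(y,t)\mapsto-\psi(y,-t)$.

The method splits the data into disjoint batches, and $\Eh$ denotes the average over the current batch. It uses a function $T:\R\to[-1,1]$ and a closed set $K=-K\subset\R^n$ containing $x_0$. A convex $K$ can always be derived from $\Kc$; see \eqref{eq:shadow}.

\emph{Lifted step.} On a batch of size $N_*$, solve
\begin{equation}\label{eq:lift}
\widehat X\in\arg\max_{X\in\Kc}\ \Eh\big[T(y)\inp{aa^T-I}{X}\big],
\end{equation}
and let $u_0$ be a leading unit eigenvector of $\widehat X$.

\emph{Refinement.} For $j=0,\dots,\ell-1$, take a batch of size $N_j$ and a dictionary $\Psi_j$ at scale $r_j=2^{-j}r_0$. With $t=a^Tu_j$, compute
\begin{equation}\label{eq:step}
\hat\psi\in\arg\max_{\psi\in\Psi_j}\Eh[r_jS\psi-q_{r_j}\psi],\qquad
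z=\frac{\Eh[\hat\psi a-\hat\psi'u_j]}{\Eh[S\hat\psi]},\qquad
u_{j+1}=\frac{\Pi_Kz}{\|\Pi_Kz\|_2}.
\end{equation}
Here $\Pi_Kz$ is a point of $K$ nearest to $z$. If a denominator vanishes, put $u_{j+1}=u_j$. The output is $\hat x=u_\ell$.

\medskip\noindent\textbf{Error guarantees.} Under the moment assumptions of \eqref{eq:TR}, we prove
\[
\dist(\hat x,x_0)\lesssim\frac{\upsilon}{|\mu|}\cdot\frac{1+\omega}{\sqrt m}+\text{an exponentially small term},
\]
where $\omega$ is the width of $K$ at $x_0$. For the set $K$ derived from $\Kc$ we always have $\omega\lesssim1+\Gamma$. In the sparse case, $\omega\lesssim\sqrt{k\log(en/k)}$.

Our main result goes past the rate $m^{-1/2}$. Let $h(\theta)$ be the squared Hellinger distance between the laws of $(a,y)$ under two signals at angle $\theta$. Under a growth condition on $h$, the refinement reaches accuracy $r$ with
\begin{equation}\label{eq:law}
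O\big((1+\omega^2)/h(r)\big)
\end{equation}
measurements. If the link is known only to lie in a family, the metric entropy of that family is added to $\omega^2$. Conversely, for each fixed link, every estimator needs order $\log M/h(r)$ measurements, where $M$ is a local packing number of the signal class.

\begin{remark}[Cost]
The method solves one lifted convex program and computes $O(\log(1/r))$ projections onto $K$. It also makes $O(m\max_j|\Psi_j|)$ evaluations of test functions. These are explicit functions of two real variables and do not depend on $n$.
\end{remark}

\begin{remark}[What is not improved]
The $\ell_1$-constrained lifted step still uses order $k^2\log(en/k)$ measurements. Our tuning requires upper bounds on the noise parameters and on the widths, which the program of \cite{TR} does not. When $\eta=0$, the bound \eqref{eq:TR} gives exact recovery, while ours gives an exponentially small error. As in \cite{TR}, all guarantees are for a fixed signal.
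\end{remark}

\subsection{Relevant literature and outlook}

Genzel and Kipp \cite{GK} extend the analysis of lifted least squares to sub-Gaussian regressors. Their error bounds also involve the functionals $\gamma_1+\gamma_2$ of a set of matrices. For sparse signals and sub-exponential responses, the rate $\sqrt{k\log n/m}$ is attained by the two-stage methods of Neykov, Wang and Liu \cite{NWL} and of Yang et al.\ \cite{Yang}; generative priors are treated in \cite{LWL}. We take from these works the plan of refining a coarse estimate. The program \eqref{eq:lift} is of the kind used in \cite{NWL,YBL,Tan}, with preprocessing as in \cite{MM}. For the quadratic link, an atomic norm gives the optimal sparse rate \cite{MRD}, but no efficient algorithm for it is known.

Faster rates are known for particular links. Matsumoto and Mazumdar \cite{MaMa} treat one-bit compressed sensing. Chen and Yuan \cite{CY} treat one-bit phase retrieval with a known threshold, and obtain error $\frac km\log\frac{mn}{k^2}\log\frac mk$ with an efficient algorithm. Unlike ours, these two guarantees are uniform over signals. Yi and Neykov \cite{YN} treat linear regression with uniform noise.

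The role of the Hellinger distance in non-regular estimation is classical \cite{LeCam,Birge,IH}, but the general estimators of that theory search through exponentially large nets. To our knowledge, it is new that \eqref{eq:law} can be attained by convex programming, for general links and general constraints.

Updates weighted by a function of the response and the current prediction go back at least to Kinouchi and Caticha \cite{KC}. The selection rule in \eqref{eq:step} is a penalized form of Hyv\"arinen's score matching \cite{Hyv}. Scores smoothed at a scale that depends on the sample size are used for location estimation in \cite{GLPV}. We leave open the links that violate the growth condition, and the signal classes whose squared width is much larger than their local entropy.

\medskip\noindent\textbf{Notation.} For a matrix, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the spectral, Frobenius and entrywise $\ell_1$ norms. We put $\He(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. ``With high probability'' means with probability at least $0.99$. The constants $c,C$, and those hidden by $\lesssim$, are universal unless stated otherwise.

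\medskip\noindent\textbf{Organization.} Sec.~\ref{sec:main} states the results, starting with the sparse case. Sec.~\ref{sec:tech} analyzes the algorithm and proves \eqref{eq:law}. The remaining proofs are in the appendix.

\section{Error bounds for nonlinear measurements}\label{sec:main}

\subsection{An example: Sparse recovery}

Let $P_\theta$ be the law of $(y,t,s)$ when
\[
(t,s)\sim\Nn(0,I_2),\qquad\gamma=t\cos\theta+s\sin\theta,\qquad y\sim p(\cdot\mid\gamma),
\]
and let $\E_\theta$ be the corresponding expectation. If the unit vector $u$ makes angle $\theta$ with $x_0$, then $(y,a^Tu)$ has the law of $(y,t)$ under $P_\theta$. The \emph{modulus} of the link is
\[
h_p(\theta)=\He(P_\theta,P_0)^2 .
\]
For $k$-sparse signals we take $\Kc=\{X\succeq0:\tr X\le1,\ \|X\|_1\le k\}$. We let $K$ be the set of $k$-sparse vectors, so that $\Pi_K$ is hard thresholding.

\begin{theorem}[Sparse recovery]\label{thm:sparse}
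Let the link $p$ have a density with respect to a $\sigma$-finite measure, and suppose that $\E[\gamma^2\mid y]$ is not almost surely $1$. Suppose that, for some $A\ge1$ and $\beta,\theta_0>0$,
\[
0<h_p(\theta)\le A(\theta/R)^\beta h_p(R)\qquad(0<\theta\le R\le\theta_0).
\]
There are $c,C>0$ depending only on $(A,\beta)$, and $C_p,r_p>0$ depending also on the link, such that the following hold for $2\le k\le n$ and $0<r\le r_p$.
\begin{itemize}
\item[(a)] If
\[
m\ge C_p\min\{n,k^2\log(en/k)\}+C\,\frac{k\log(en/k)}{h_p(r)},
\]
then the method \eqref{eq:lift}--\eqref{eq:step}, tuned to $p$, satisfies $\dist(\hat x,x_0)\le r$ with high probability for each $k$-sparse unit vector $x_0$.
\item[(b)] No estimator has this guarantee if $m<c\,k\log(en/k)/h_p(r)$.
\end{itemize}
\end{theorem}

The condition on $\E[\gamma^2\mid y]$ is weaker than $\mu\ne0$, and it requires no moment of $y$. Put $d=k\log(en/k)$. Once $m$ is a large multiple of the first term in (a), the method attains the minimax error, which is the solution of $h_p(r)\asymp d/m$. Some examples follow; the constants depend on the link.
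\begin{center}
\begin{tabular}{lll}
link & order of $h_p(\theta)$ & optimal error\\\hline
$\gamma^2+{}$Gaussian noise & $\theta^2$ & $\sqrt{d/m}$\\
Poisson$(|\gamma|)$ & $\theta^2\log(1/\theta)$ & $\sqrt{d/(m\log(m/d))}$\\
$|\gamma|$ quantized to finitely many levels & $\theta$ & $d/m$\\
$\gamma^2+{}$Gamma$(\alpha)$ noise, $0<\alpha<2$ & $\theta^\alpha$ & $(d/m)^{1/\alpha}$
\end{tabular}
\end{center}
The middle column is the $P_\theta$-average of $\He(p(\cdot|\gamma),p(\cdot|t))^2$. In the four cases, this quantity is comparable to the minimum of $1$ and, respectively,
\[
(\gamma^2-t^2)^2,\qquad(\sqrt{|\gamma|}-\sqrt{|t|})^2,\qquad\mathbf 1\{|\gamma|,|t|\text{ lie in different cells}\},\qquad|\gamma^2-t^2|^\alpha .
\]
The bound of \cite{TR} is of order $k\log(n/k)/\sqrt m$ in every row.

\subsection{General result}

\subsubsection{Geometric parameters}

One parameter governs the lifted step, and another governs the error.

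\begin{definition}[Lifted complexity]
Let $G$ be the standard Gaussian element of the space of symmetric matrices with the Frobenius norm, and put $\omega_g(\Kc)=\E\sup_{X\in\Kc}\inp GX$. Let $\Lambda$ be the smallest number, not less than $1+\omega_g(\Kc)^2$, such that for all $N$ and all $\pi\in[-1,1]^N$,
\[
\E\sup_{X\in\Kc}\sum_{i=1}^N\pi_i\inp{a_ia_i^T-I}{X}\le\|\pi\|_2\sqrt\Lambda+\Lambda .
\]
\end{definition}

\begin{definition}[Local width]
For $r>0$ and $g\sim\Nn(0,I_n)$, put
\[
\omega(r)=\E\sup_{x\in K}\frac{\inp{g}{x-x_0}}{\max\{r,\|x-x_0\|_2\}},\qquad\omega(0)=\sup_{r>0}\omega(r).
\]
\end{definition}

The function $\omega$ is nonincreasing. It is at most the Gaussian width of the tangent cone of $K$ at $x_0$, intersected with the unit ball. If only $\Kc$ is given, we use its \emph{shadow}
\begin{equation}\label{eq:shadow}
K=\{x\in\R^n:\ xx^T\preceq X\text{ for some }X\in\Kc\}.
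\end{equation}
This set is compact and symmetric, and it contains $x_0$. By the Schur complement, $xx^T\preceq X$ is a linear matrix inequality, so $\Pi_K$ is computed by a convex program.

Let $\Ec=\{V/\|V\|_F:0\ne V\in\Kc-X_0\}$, $\Gamma_1=\gamma_1(\Ec,\|\cdot\|_2)$ and $\Gamma_2=\gamma_2(\Ec,\|\cdot\|_F)$.

\begin{lemma}\label{lem:geom}
If $K$ is the shadow of $\Kc$, then
\[
\Lambda+\omega(0)^2\lesssim\min\{n,\ 1+\Gamma_2^2+\Gamma_1\}.
\]
If $\|X\|_1\le k$ on $\Kc$, then also $\Lambda\lesssim k^2\log(en)$.
\end{lemma}

The set $\Ec$ lies in the cone used in \eqref{eq:TR}, so both $\Lambda$ and $\omega(0)^2$ are $O(1+\Gamma^2)$. The width can be much smaller. For the constraint $\|X\|_1\le\|X_0\|_1$ of \cite{TR}, testing $xx^T\preceq X$ on the sign vector of $x$ gives $\|x\|_1\le\|x_0\|_1$. Hence $\omega(0)^2\lesssim k\log(en/k)$ when $x_0$ is $k$-sparse \cite{CRPW}.

\subsubsection{Model parameters}

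We say that $T:\R\to[-1,1]$ has \emph{strength} $\lambda>0$ if
\[
\E[T(y)(\gamma^2-1)]\ge\lambda\quad\text{and}\quad\E[T(y)^2(1+\gamma^4)]\le\lambda .
\]
Such a $T$ exists whenever $b=\E|\E[\gamma^2-1\mid y]|$ is positive. Indeed, take $T=\frac b4\operatorname{sign}\E[\gamma^2-1\mid y]$ and $\lambda=b^2/4$.

\begin{definition}[Admissible family]
Let $\Pc$ be a nonempty family of links with densities with respect to one $\sigma$-finite measure $\nu$. It is \emph{admissible}, with modulus $h:(0,\theta_0]\to(0,\infty)$ and parameters $A\ge1$, $\beta>0$, if for all $p\in\Pc$ and $0<\theta\le R\le\theta_0$,
\begin{equation}\label{eq:growth}
h(\theta)\le h_p(\theta)\le Ah(\theta),\qquad h(\theta)\le A(\theta/R)^\beta h(R).
\end{equation}
We write $N_\Pc(\eps)$ for the smallest size of an $\eps$-net of $\Pc$, in the Hellinger distance between the laws of $(y,\gamma)$.
\end{definition}

A known link corresponds to $\Pc=\{p\}$, $h=h_p$ and $N_\Pc=1$.

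\subsubsection{Main result}

\begin{theorem}[General result]\label{thm:main}
Assume the model \eqref{eq:model}, with $X_0\in\Kc$ and $x_0\in K$.
\begin{itemize}
\item[(a)] Let $\mu\ne0$, $\kappa\ge1+(\tau^2+\chi^2)/\mu^2$ and $d\ge1+\omega(0)^2$. If $m\ge C\kappa\Lambda$, then with high probability
\[
\dist(\hat x,x_0)\le C\frac{\upsilon}{|\mu|}\sqrt{\frac dm}+C\exp\Big(-\frac{c\,m/\kappa}{d+\log(m/\kappa)}\Big).
\]
The tuning depends on the link only through $\mu,\upsilon,\kappa$, and $\upsilon$ may be replaced throughout by an upper bound.
\item[(b)] Let the link belong to an admissible family $\Pc$, and let $T$ have strength $\lambda$ for every member of $\Pc$. There are $C$ depending only on $(A,\beta)$, and $C_*,r_*>0$ depending only on $(A,\beta,h)$, such that the following holds. If $0<r\le r_*$, $d\ge1+\omega(r)^2$ and
\[
m\ge C_*\frac\Lambda\lambda+C\,\frac{d+\log N_\Pc\big(\sqrt{h(r)}\big)}{h(r)},
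\]
then $\dist(\hat x,x_0)\le r$ with high probability. The tuning depends on $\Pc$, but not on which member of $\Pc$ is the true link.
\end{itemize}
\end{theorem}

Part (a) can be compared directly with \eqref{eq:TR}, because $\|\mu\hat x\hat x^T-\mu X_0\|_F\le2|\mu|\dist(\hat x,x_0)$.

To illustrate (b) with an unknown link, fix $B\ge1$ and a finite set of output values. Let $\Pc$ consist of the step functions with these values and with $\mu\ge1/B$, whose jumps lie in $[-B,B]$ and are at least $1/B$ apart. Then $h(\theta)\asymp\theta$, and $T$ can be a multiple of $y$. Discretizing the jumps gives $\log N_\Pc(\sqrt{h(r)})=O(\log(1/r))$. The error is therefore $O((d+\log m)/m)$, with no knowledge of the thresholds.

The dependence on the link in (b) is optimal. For a set $\Theta$ of unit vectors, let $M_\Theta(r)$ be the largest number of points of $\Theta$ that lie within angle $5r$ of one unit vector and have pairwise $\dist$ greater than $2r$.

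\begin{theorem}[Lower bound]\label{thm:lower}
Let $p$ be any member of an admissible family, and let $r$ be small enough in terms of $(A,\beta,h)$. Suppose that an estimator, which may use $p$, has $\dist(\hat x,x_0)\le r$ with high probability for each $x_0\in\Theta$. Then
\[
m\ge c\,\log M_\Theta(r)/h(r),
\]
where $c>0$ depends only on $(A,\beta)$.
\end{theorem}

The link $y=\mu(\gamma^2-1)+\upsilon\Nn(0,1)$ has $h_p(\theta)\sim\mu^2\theta^2/\upsilon^2$ as $\theta\to0$. So the factor $\upsilon/|\mu|$ in part (a) cannot be improved either.

\section{Technical results and proofs}\label{sec:tech}

\subsection{General upper bound}

Both parts of Thm.~\ref{thm:main} come from a statement that holds for every link. The \emph{gain} of a dictionary $\Psi$ at scale $r$ is
\[
J(\Psi,r)=\inf_{0\le\theta\le r}\ \max_{\psi\in\Psi}\ \E_\theta[rS\psi-2q_r\psi].
\]

\begin{theorem}\label{thm:tech}
Let $T$ have strength $\lambda$, let $r_0\le1/50$, and let $0<J_j\le J(\Psi_j,r_j)$. If
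\[
N_*\ge\frac{C\Lambda}{\lambda r_0^4},\qquad
N_j\ge C\,\frac{\omega(r_j)^2+\log|\Psi_j|+\log(\ell-j+1)}{J_j}\quad(0\le j<\ell),
\]
then $\dist(\hat x,x_0)\le2^{-\ell}r_0$ with high probability.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:tech}}

\begin{lemma}[Lifted step]\label{lem:lift}
With probability at least $0.995$, the vector $u_0$ is within angle $r_0$ of $x_0$ or of $-x_0$.
\end{lemma}

\begin{proof}
Write $N=N_*$. We split the regressor as in \cite{TR}: $a=\gamma x_0+b$, where $b=P^\perp a$ and $P^\perp=I-X_0$. Then $b$ is independent of $(y,\gamma)$, and
\[
\inp{aa^T-I}X=(\gamma^2-1)x_0^TXx_0+2\gamma\,b^TXx_0+\inp{bb^T-P^\perp}X .
\]
The matrix $M=\Eh[T(y)(aa^T-I)]$ therefore has mean $\bar\lambda X_0$, with $\bar\lambda\ge\lambda$. Put $Z=\sup_{X\in\Kc}\inp{M-\E M}{X-X_0}\ge0$. Then $\E Z=\E\sup_{X\in\Kc}\inp{M-\E M}X$, and we bound the contributions of the three terms above.

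The first contributes at most $\sqrt{\lambda/N}$, because $\E[T^2(\gamma^2-1)^2]\le\lambda$. For the other two, condition on all the pairs $(y,\gamma)$. The vector $\Eh[T\gamma b]$ is then Gaussian with covariance $N^{-1}\Eh[T^2\gamma^2]P^\perp$. Since $\|P^\perp Vx_0\|_2\le\|V\|_F$, the Sudakov--Fernique inequality bounds the second contribution by $2\sqrt{\lambda/N}\,\omega_g(\Kc)$. Finally, $bb^T-P^\perp=\E[\tilde a\tilde a^T-I\mid b]$, where $\tilde a=b+\tilde\gamma x_0$ and $\tilde\gamma$ is a fresh standard normal variable. By Jensen's inequality and the definition of $\Lambda$, the third contribution is at most $\sqrt{\lambda\Lambda/N}+\Lambda/N$. Hence
\[
\E Z\le4\sqrt{\lambda\Lambda/N}+\Lambda/N .
\]

Optimality of $\widehat X$ gives $\lambda(1-x_0^T\widehat Xx_0)\le Z$. By Markov's inequality, $x_0^T\widehat Xx_0\ge1-\delta$ with probability at least $0.995$, where $\delta=r_0^2/8$. All eigenvalues of $\widehat X$ other than the largest are then at most $\delta$. So the angle $\theta$ between the lines through $u_0$ and $x_0$ obeys $1-\delta\le\cos^2\theta+\delta\sin^2\theta$. This gives $\sin^2\theta\le2\delta$, and hence $\theta\le r_0$.
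\end{proof}

The next lemma lets us use Bernstein's inequality without losing a logarithm when a test function has small variance.

\begin{lemma}\label{lem:moments}
Let $\xi\sim\Nn(0,1)$, and let $\zeta$ be a random Lipschitz function independent of $\xi$, with derivative $\dot\zeta$. Suppose that $\zeta^2+\dot\zeta^2\le1$ and $\E[\zeta(\xi)^2+\dot\zeta(\xi)^2]\le v$. Then $D=\xi\zeta(\xi)-\dot\zeta(\xi)$ has mean zero, and $\E|D|^i\le i!\,4^iv$ for all integers $i\ge2$.
\end{lemma}

\begin{proof}
Use the identity $\E[\xi f(\xi)]=\E f'(\xi)$. With $f=\zeta$ it gives $\E D=0$. Put $M_i=\E|\xi\zeta|^i$. With $f=\xi|\xi|^{i-2}|\zeta|^i$ it gives
\[
M_i\le(i-1)\E[|\xi|^{i-2}|\zeta|^i]+i\,\E[|\xi\zeta|^{i-1}|\dot\zeta|].
\]
Thus $M_2\le v+2\sqrt{vM_2}$, so $M_2\le6v$. Next, $M_3\le2\sqrt{vM_2}+3M_2\le23v$. For $i\ge4$ we get $M_i\le(i-1)M_{i-2}+iM_{i-1}$. By induction, $M_i\le i!\,2^iv$. Finally, $\E|D|^i\le2^{i-1}(M_i+v)$.
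\end{proof}

\begin{lemma}[One refinement step]\label{lem:step}
Let the fixed unit vector $u$ make angle $\theta\le r\le1/50$ with $x_0$. Let $0<J\le J(\Psi,r)$ and $L>0$. Suppose the batch size satisfies $NJ\ge C(\omega(r)^2+L)$. Then, with probability at least $1-7|\Psi|e^{-L}$, the step \eqref{eq:step} returns a vector within angle $r/2$ of $x_0$.
\end{lemma}

\begin{proof}
Write $u=x_0\cos\theta+w\sin\theta$ with a unit vector $w\perp x_0$. Put $\gamma=a^Tx_0$ and $\xi=a^Tw$. Then $t=\gamma\cos\theta+\xi\sin\theta$, and $\xi$ is independent of $(y,\gamma)$. For $\psi\in\Psi$, let $v_\psi=\E[q_r\psi]$.

\emph{Concentration.} Consider the three variables
\[
q_r\psi,\qquad rS\psi-q_r\psi,\qquad D\psi=\xi\psi-\psi'\sin\theta .
\]
Each of them, say $Y$, has $\E|Y|^i\le i!\,4^iv_\psi$ for $i\ge2$. For the first two, this follows from $|Y|\le3\sqrt{q_r\psi}\le3$. For the third, apply Lemma~\ref{lem:moments} to $\zeta(\xi)=\psi(y,\gamma\cos\theta+\xi\sin\theta)$. The moment form of Bernstein's inequality \cite[Thm.~2.10]{BLM} gives, with probability at least $1-2e^{-L}$,
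\begin{equation}\label{eq:bern}
|\Eh Y-\E Y|\le8\sqrt{v_\psi L/N}+4L/N\le\eps(v_\psi+J),\qquad\eps=10^{-3}.
\end{equation}
The last step uses $NJ\ge CL$. Assume from now on that \eqref{eq:bern} holds for all $3|\Psi|$ variables.

\emph{The selected function.} Some $\psi\in\Psi$ has $\E[rS\psi-q_r\psi]\ge v_\psi+J$. By \eqref{eq:bern}, the maximum in \eqref{eq:step} is at least $J/2$. Using \eqref{eq:bern} again,
\begin{equation}\label{eq:shat}
\hat s:=r\,\Eh[S\hat\psi]\ \ge\ \Eh[q_r\hat\psi]+J/2\ \ge\ (v_{\hat\psi}+J)/4 .
\end{equation}

\emph{The error in the plane of $x_0$ and $w$.} We have $z^Tw=r\,\Eh[D\hat\psi]/\hat s$. By \eqref{eq:bern} and \eqref{eq:shat}, $|z^Tw|\le4\eps r$. By construction $z^Tu=1$, so
\[
|z^Tx_0-1|\le\frac{1-\cos\theta+|z^Tw|\sin\theta}{\cos\theta}\le0.6\,r^2 .
\]
The component of $z-x_0$ in this plane therefore has norm at most $0.02\,r$.

\emph{The error orthogonal to the plane.} Let $\Pi$ be the projection onto $\{x_0,w\}^\perp$. Condition on all the triples $(y,\gamma,\xi)$. They determine $\hat\psi$, $\hat s$ and the event \eqref{eq:bern}, and they are independent of the vectors $\Pi a$. So $\Pi z$ has the law of $\sigma\Pi g$, where $g\sim\Nn(0,I)$ and, by \eqref{eq:shat},
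\[
\sigma^2=\frac{r^2\,\Eh[\hat\psi^2]}{N\hat s^2}\le\frac{r^2}{N\hat s}\le\frac{2r^2}{NJ}.
\]
Jensen's inequality and Gaussian concentration show that, with conditional probability at least $1-e^{-L}$,
\[
\sup_{x\in K}\frac{\inp{\Pi z}{x-x_0}}{\max\{r,\|x-x_0\|_2\}}\le\sigma\big(\omega(r)+\sqrt{2L}\big)\le0.02\,r .
\]

\emph{Projection.} Put $x=\Pi_Kz$ and $\Delta=\|x-x_0\|_2$. Since $\|z-x\|_2\le\|z-x_0\|_2$,
\[
\Delta^2\le2\inp{z-x_0}{x-x_0}\le0.08\,r\max\{r,\Delta\}.
\]
Thus $\Delta\le0.3\,r$. The angle between $x$ and $x_0$ is at most $\arcsin(0.3\,r)\le r/2$.
\end{proof}

\noindent\emph{Putting things together.} Condition on the first batch, and assume the conclusion of Lemma~\ref{lem:lift}. If $u_0$ is near $-x_0$, describe the remaining data by the signal $-x_0$ and the link $p(\cdot\mid-\gamma)$. This changes neither $\omega$ nor the gains, because $K$ is symmetric and the dictionaries are closed under reflection. Now apply Lemma~\ref{lem:step} successively, with $L_j=\log(7|\Psi_j|/\delta_j)$ and $\delta_j=0.003/(\ell-j)^2$. The $\delta_j$ sum to less than $0.005$, and $\dist$ is at most the angle. This proves Thm.~\ref{thm:tech}.\qed

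\subsection{Controlling the gain}\label{sec:gain}

We now build a test function whose gain is of the order of the modulus. In this subsection, constants may depend on $(A,\beta)$.

Rotation invariance gives $\He(P_\theta,P_{\theta'})^2=h_p(|\theta-\theta'|)$. The triangle inequality and \eqref{eq:growth} then give, for integers $i\ge1$ and $\theta\le R\le\theta_0$,
\begin{equation}\label{eq:mod}
h_p(i\theta)\le i^2h_p(\theta),\qquad h_p(\theta)\le A^2(\theta/R)^\beta h(R).
\end{equation}
In particular, $h(\theta_0)\le\lceil\theta_0/R\rceil^2A^2h(R)$. After decreasing $\theta_0$, we may therefore assume that
\begin{equation}\label{eq:small}
\theta_0\le1/50\quad\text{and}\quad R^4\le h(R)\ \text{ for all }R\le\theta_0 .
\end{equation}
We also use two facts about a bounded function $F$. They follow from the triangle inequality and the Cauchy--Schwarz inequality:
\begin{equation}\label{eq:hell}
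\begin{aligned}
\|F\|_{L^2(Q)}&\le\|F\|_{L^2(P)}+\|F\|_\infty\He(P,Q),\\
|\E_QF-\E_PF|&\le\He(P,Q)\big(\|F\|_{L^2(P)}+\|F\|_{L^2(Q)}\big).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:test}
Let $p\in\Pc$, $0<R\le\theta_0$ and $H=\sqrt{h(R)}$. There is a function $\psi_0$ with $q_R\psi_0\le21$ such that every law $Q$ of $(y,t,s)$ with $\He(Q,P_0)\le H/(28A)$ satisfies
\[
\E_Q[R\,S\psi_0]\ge H^2/2,\qquad\E_Q[q_R\psi_0]\le225A^2H^2 .
\]
\end{lemma}

\begin{proof}
We take a bounded statistic that separates $P_R$ from $P_0$ and average it along the rotation that joins these laws. Write $\|\cdot\|_\phi$ for the norm of $L^2(P_\phi)$. Let
\[
G=\frac{dP_R-dP_0}{dP_R+dP_0}\in[-1,1],
\]
with $0/0=0$. For $a,b\ge0$, the quantity $(a-b)^2/(a+b)$ lies between $(\sqrt a-\sqrt b)^2$ and twice that. Hence
\[
\E_RG-\E_0G=\|G\|_R^2+\|G\|_0^2\in[H^2,2AH^2].
\]
By \eqref{eq:mod} and \eqref{eq:hell}, $\|G\|_\phi\le3AH$ for $0\le\phi\le R$. Define
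\[
G_\phi(y,t,s)=G(y,\ t\cos\phi-s\sin\phi,\ t\sin\phi+s\cos\phi).
\]
The law of $G_\phi$ under $P_0$ is the law of $G$ under $P_\phi$. Let $\E_s$ denote integration over $s\sim\Nn(0,1)$ with $(y,t)$ fixed, and put
\[
\psi_0(y,t)=\frac1R\int_0^R\E_s[sG_\phi]\,d\phi,\qquad f(y,t)=\E_s[G_R-G_0].
\]
Then $|\psi_0|\le1$ and $|f|\le2$. Under $P_0$, the variable $s$ is independent of $(y,t)$. Therefore
\begin{equation}\label{eq:norms}
\E_0f\ge H^2,\qquad\|\psi_0\|_0\le3AH,\qquad\|f\|_0\le6AH .
\end{equation}

We claim that $R\,S\psi_0=f$. Fix $y$, and suppose first that $G(y,\cdot,\cdot)$ is smooth with bounded gradient. Then $\partial_\phi G_\phi=(t\partial_s-s\partial_t)G_\phi$. Integrating by parts in $s$,
\[
\partial_\phi\E_sG_\phi=t\,\E_s[sG_\phi]-\partial_t\E_s[sG_\phi].
\]
Integration over $\phi\in[0,R]$ gives the claim in this case. The linear maps $G\mapsto\psi_0$ and $G\mapsto f$ are bounded from $L^2(\Nn(0,I_2))$ to $L^2(\Nn(0,1))$. By mollification, the claim holds for our $G$ in the sense of distributions in $t$.

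Let $\varphi$ be the standard normal density. The claim says that $(\varphi\psi_0)'=-\varphi f/R$. Since $\psi_0$ is bounded, for almost every $t$ we have
\[
R\varphi(t)\psi_0(y,t)=\int_t^\infty f(y,x)\varphi(x)\,dx=-\int_{-\infty}^tf(y,x)\varphi(x)\,dx .
\]
We use this version of $\psi_0$, with $\psi_0'=t\psi_0-f/R$. The bounds \eqref{eq:norms} are unaffected, because $P_0$ has a density with respect to the product of $\nu$ and Lebesgue measure. The inequality $|t|\int_{|t|}^\infty\varphi\le\varphi(t)$ gives $R|t\psi_0|\le2$. Hence $R|\psi_0'|\le4$ and $q_R\psi_0\le21$.

By H\"older's inequality, $|\psi_0|\le1$ and \eqref{eq:small},
\[
R\|t\psi_0\|_0\le3^{1/4}R\,\|\psi_0\|_0^{1/2}\le3AH .
\]
So $R\|\psi_0'\|_0\le9AH$ and $\|\sqrt{q_R\psi_0}\|_0\le10AH$. Now \eqref{eq:hell} gives $\|\sqrt{q_R\psi_0}\|_{L^2(Q)}\le15AH$ and $\|f\|_{L^2(Q)}\le8AH$. It also gives $\E_Qf\ge H^2-14AH\cdot H/(28A)=H^2/2$.
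\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Put $\rho=(56A^2)^{-2/\beta}$, $c_0=\rho/(1800A^2)$ and $r_*=\rho\theta_0$. Choose $\ell\ge0$ so that $r_0=2^\ell r$ lies in $(r_*/2,r_*]$. Fix a minimal $\sqrt{h(r)}$-net of $\Pc$.

At stage $j$, let $R=r_j/\rho$ and $H=\sqrt{h(R)}$. Let $\Psi_j$ consist of the functions $c_0\psi_0$ that Lemma~\ref{lem:test} provides for the members of the net, together with their reflections. These are test functions at scale $r_j$, and there are at most $2N_\Pc(\sqrt{h(r)})$ of them.

Let $Q$ be the law of $(y,t,s)$ under the true link at an angle $\theta\le r_j$. Let $P_0$ be the law at angle $0$ under the nearest member of the net. By \eqref{eq:growth} and \eqref{eq:mod},
\[
\He(Q,P_0)\le A\rho^{\beta/2}H+\sqrt{h(r)}\le2A\rho^{\beta/2}H=H/(28A).
\]
Lemma~\ref{lem:test}, the inequality $q_{r_j}\le q_R$, and \eqref{eq:growth} now give
\[
J(\Psi_j,r_j)\ge\big(c_0\rho/2-450A^2c_0^2\big)H^2=\frac{c_0\rho}4\,h(R)\ge c\,2^{\beta(\ell-j)}h(r).
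\]
Also $\omega(r_j)\le\omega(r)$. The refinement batches required by Thm.~\ref{thm:tech} thus have total size at most
\[
\frac C{h(r)}\sum_{i\ge1}2^{-\beta i}\Big(d+\log N_\Pc\big(\sqrt{h(r)}\big)+\log(i+1)\Big)
\le C'\,\frac{d+\log N_\Pc\big(\sqrt{h(r)}\big)}{h(r)} .
\]
The lifted step needs $O(\Lambda/(\lambda r_*^4))$ further measurements.
\end{proof}

\appendix
\section{Proofs for Section \ref{sec:main}}

\subsection{Proof of Lemma \ref{lem:geom}}

Let $W=\sum_i\pi_i(a_ia_i^T-I)$, with $\|\pi\|_\infty\le1$. For symmetric $V$, the Hanson--Wright inequality \cite{Ver} gives
\[
\mathbb P(|\inp WV|\ge x)\le2\exp\Big(-c\min\Big\{\frac{x^2}{\|\pi\|_2^2\|V\|_F^2},\frac x{\|V\|_2}\Big\}\Big).
\]
Union bounds over a $1/4$-net of the sphere, and over the entries, give
\[
\E\|W\|_2\lesssim\|\pi\|_2\sqrt n+n,\qquad\E\max_{j,l}|W_{jl}|\lesssim\|\pi\|_2\sqrt{\log(en)}+\log(en).
\]
By Talagrand's theorem for processes with such mixed tails \cite[Thm.~1.2.7]{Tal}, the expected supremum of the increments over $\Ec$ is $O(\|\pi\|_2\Gamma_2+\Gamma_1)$. Adding the value at one point,
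\begin{equation}\label{eq:chain}
\E\sup_{V\in\Ec}|\inp WV|\lesssim\|\pi\|_2(1+\Gamma_2)+\Gamma_1 .
\end{equation}
For the Gaussian matrix $G$, the corresponding three bounds are $\sqrt n$, $\sqrt{\log(en)}$ and $1+\Gamma_2$. Every $X\in\Kc$ has nuclear norm at most $1$ and satisfies $\|X-X_0\|_F\le2$. Since $\E\inp W{X_0}=0$, all the bounds on $\Lambda$ follow.

We turn to the shadow. Clearly $\omega(0)\le\sqrt n$. Let $x=x_0+\delta$ and $xx^T\preceq X\in\Kc$, and put $V=X-X_0$. Then $\|x\|_2\le1$. The matrix $X-xx^T$ is positive semidefinite, with trace at most $1-\|x\|_2^2\le2\|\delta\|_2$. Also $\|xx^T-X_0\|_F\le2\|\delta\|_2$. Hence $\|V\|_F\le4\|\delta\|_2$.

Let $b=P^\perp g$, and put $v=x_0+\eps b$ for some $\eps>0$. The inequality $(v^Tx)^2\le v^TXv$ reads $(1+v^T\delta)^2\le1+v^TVv$. So $2v^T\delta\le v^TVv$. Expanding this and using $x_0^TVx_0\le0$, we find
\[
b^T\delta\le\|\delta\|_2\big(\eps^{-1}+4Z_1+2\eps Z_2\big),
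\]
where $Z_1=\sup_{U\in\Ec}|b^TUx_0|$ and $Z_2=\sup_{U\in\Ec}(b^TUb)_+$.

Gaussian chaining gives $\E Z_1\lesssim1+\Gamma_2$. For $U\in\Ec$ we have $\tr U\le0$, so $\inp{P^\perp}U\le1$. Since $bb^T-P^\perp=\E[gg^T-I\mid b]$, Jensen's inequality and \eqref{eq:chain} with $N=1$ give $\E Z_2\lesssim1+\Gamma_2+\Gamma_1$. The component of $g$ along $x_0$ adds at most $1$ to $\omega(0)$. Taking $\eps=(1+\Gamma_2+\Gamma_1)^{-1/2}$ gives $\omega(0)\lesssim1+\Gamma_2+\sqrt{\Gamma_1}$.\qed

\subsection{Proof of Theorem \ref{thm:main}(a)}

Dividing $y$ by $\mu$, we may assume that $\mu=1$. Since $1+\gamma^4\le3+2(\gamma^2-1)^2$, there is a universal $C_0$ such that both $\E[(1+\gamma^4)\eta^2]$ and $\E[(1+\gamma^4)y^2]$ are at most $C_0\kappa$.

Let $\lambda=1/(C_0\kappa)$, and let $T(y)$ be $\lambda y$ clipped to $[-1,1]$. Then $|T|\le\lambda|y|$ and $|T-\lambda y|\le\lambda^2y^2$. It follows that $\E[T^2(1+\gamma^4)]\le\lambda$ and $\E[T(\gamma^2-1)]\ge2\lambda-\lambda$. So $T$ has strength $\lambda$. We use half of the data for the lifted step, with $r_0=1/50$.

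The test function at scale $r\le r_0$ is a truncated least-squares gradient. Put $e=y-(t^2-1)$, $\psi_0=te$ and $F=\sqrt{F_1F_2}$, where
\[
F_1=r^2+t^2+r^2t^4,\qquad F_2=e^2+r^2(1+t^2).
\]
We have $\psi_0'=e-2t^2$, so $|\psi_0|\le F$, $r|t\psi_0|\le F$ and $r|\psi_0'|\le3F$. Moreover,
\[
r|F_1'|\le2r|t|+4r^3|t|^3\le3F_1,\qquad r|F_2'|\le4r|te|+2r^3|t|\le3F_2 ,
\]
which gives $r|F'|\le3F$. For $\eps>0$, let $\psi=\eps\psi_0/(1+7\eps F)$. The preceding bounds imply
\[
q_r\psi\le38\Big(\frac{\eps F}{1+7\eps F}\Big)^2\le\min\{1,38\eps^2F^2\},\qquad|rS\psi-\eps rS\psi_0|\le49\eps^2F^2 .
\]

Let $\theta\le r$. Under $P_\theta$ we can write $t=\gamma\cos\theta+\xi\sin\theta$, with $\xi$ standard normal and independent of $(y,\gamma)$. Thus $\E_\theta[(t^2-1)y]=2\cos^2\theta$, and
\[
\E_\theta S\psi_0=\E_\theta[(t^2-1)e+2t^2]=2\cos^2\theta\ge1 .
\]
Further, $e=\eta+\gamma^2-t^2$, $\ \E_\theta(\gamma^2-t^2)^4\lesssim r^4$, and $\E_\theta[F_1\mid y,\gamma]\lesssim\gamma^2+r^2(1+\gamma^4)$. Hence
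\[
\E_\theta F^2\le B:=C(\upsilon^2+\kappa r^2).
\]
Choosing $\eps=r/(250B)$ gives
\[
\E_\theta[rS\psi-2q_r\psi]\ge\eps r-125\eps^2B=r^2/(500B).
\]

The function $\psi$ is odd in $t$, so it forms a dictionary by itself, and $1/J_j\lesssim\upsilon^2/r_j^2+\kappa$. By Thm.~\ref{thm:tech}, $\ell\ge1$ refinement steps need at most
\[
C\upsilon^2d\,4^\ell+C\kappa\,\ell\,(d+\log(\ell+1))
\]
measurements. Let $\ell$ be the largest integer for which this is at most $m/2$, or let $\ell=0$ if there is none. Then $\ell+2\le m/\kappa$, and at $\ell+1$ one of the two terms exceeds $m/4$. So either $2^{-\ell}\lesssim\upsilon\sqrt{d/m}$, or $\ell+1\gtrsim(m/\kappa)/(d+\log(m/\kappa))$. The bound follows.\qed

\subsection{Proof of Theorem \ref{thm:lower}}

Constants in this subsection may depend on $(A,\beta)$. We assume \eqref{eq:small} and $10r\le\theta_0$. The Kullback--Leibler divergence between two signals can be infinite, as it is for quantizers. We therefore compare each signal with a blurred version of the link.

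\begin{lemma}\label{lem:info}
For $0<\theta\le\theta_0$, the conditional mutual information under $P_\theta$ satisfies $I_\theta(y;\gamma\mid t)\le Ch(\theta)$.
\end{lemma}

\begin{proof}
Put $\mathcal J(\phi)=\E_\phi[(\E_\phi[s\mid y,t])^2]$. We first show that $\mathcal J(\phi)\le Ch(\phi)$ for $0<\phi\le\theta_0$. Let $p_\pm=p(y\mid t\cos\phi\pm s\sin\phi)$. By symmetry and the Cauchy--Schwarz inequality,
\[
(\E_s[sp_+])^2=\tfrac14(\E_s[s(p_+-p_-)])^2\le\E_s[s^2(\sqrt{p_+}-\sqrt{p_-})^2]\ \E_sp_+ .
\]
Divide by $\E_sp_+$ and integrate over $y$ and $t$. This gives
\[
\mathcal J(\phi)\le\E[s^2D(t\cos\phi,s\sin\phi)],\qquad D(a,b)=\He\big(p(\cdot|a+b),p(\cdot|a-b)\big)^2\le2 .
\]
The event $|t|>1/\phi$ contributes at most $6\phi^4$. On its complement, compare with
\[
h_p(4\phi)=\He(P_{2\phi},P_{-2\phi})^2=\E D(t\cos2\phi,s\sin2\phi).
\]
The ratio of the Gaussian densities of the arguments of $D$ in these two expectations, evaluated at $(t\cos\phi,s\sin\phi)$, is
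\[
2\cos2\phi\ \exp\Big(\frac{t^2}2\Big(\frac{\cos^2\phi}{\cos^22\phi}-1\Big)-\frac{s^2}2\Big(1-\frac1{4\cos^2\phi}\Big)\Big)\le2e^{3\phi^2t^2-s^2/4}.
\]
After multiplication by $s^2$, this is bounded on $\{|t|\le1/\phi\}$. So $\mathcal J(\phi)\le Ch_p(4\phi)+6\phi^4\le C'h(\phi)$, by \eqref{eq:mod} and \eqref{eq:small}.

Next we use the formula of Guo, Shamai and Verd\'u \cite{GSV}. For $U$ of finite variance and an independent standard normal $\xi$, it states that
\[
I(U;\sqrt v\,U+\xi)=\tfrac12\int_0^v\E\operatorname{Var}(U\mid\sqrt x\,U+\xi)\,dx .
\]
Under $P_\phi$, the variable $t$ is such an observation of $\gamma$, with $v=\cot^2\phi$. The expected conditional variance of $\gamma$ is $\sin^2\phi$ given $t$, and $(1-\mathcal J(\phi))\sin^2\phi$ given $(y,t)$. Also, $y$ and $t$ are independent given $\gamma$. Applying the formula with and without conditioning on $y$, we obtain
\[
I_\theta(y;t)=I_\theta(\gamma;t)-I_\theta(\gamma;t\mid y)=\int_\theta^{\pi/2}\mathcal J(\phi)\cot\phi\,d\phi<\infty .
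\]
Mutual information is weakly lower semicontinuous, so $I(y;\gamma)\le\liminf_{\phi\downarrow0}I_\phi(y;t)$. Therefore
\[
I_\theta(y;\gamma\mid t)=I(y;\gamma)-I_\theta(y;t)\le\int_0^\theta\mathcal J(\phi)\frac{d\phi}\phi\le\frac{C'A}\beta\,h(\theta).\qedhere
\]
\end{proof}

Let $M=M_\Theta(r)$; we may assume that $M\ge2$. Fix a packing of size $M$ within angle $5r$ of a unit vector $u$. The estimator identifies each point of the packing with probability at least $0.99$. Note that the laws of the whole sample under two signals at angle $\phi$ are within total variation $\sqrt{mh_p(\phi)}$.

Two points of the packing are at some angle $\phi\le10r$, and their laws are at total variation at least $0.98$. By \eqref{eq:mod}, $h_p(\phi)\le100A^2h(r)$, so $mh(r)\ge c$. This proves the theorem when $M$ is bounded by a constant. We may thus assume that $M$ is large, and also that $mh(r)\le\log M$.

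Divide $[0,5r]$ into $B=\lceil5(10^4A^2\log M)^{1/\beta}\rceil$ equal intervals. One of them contains the angles to $u$ of $M'\ge M/B\ge\sqrt M$ points. Let $\theta$ be its right endpoint. Move each of these points along a great circle through $u$ until its angle to $u$ equals $\theta$. By \eqref{eq:mod}, this changes the law of the sample by at most
\[
\sqrt{mA^2(5/B)^\beta h(r)}\le0.01
\]
in total variation. The index of each moved point is therefore still identified with probability at least $0.98$.

Let $Q$ be the law of $(a,y)$ in which $a\sim\Nn(0,I)$ and $y$ is drawn from its conditional law under $P_\theta$ given $t=a^Tu$. For every signal at angle $\theta$ to $u$, the Kullback--Leibler divergence of one observation from $Q$ equals $I_\theta(y;\gamma\mid t)$. Fano's inequality, Lemma~\ref{lem:info} and \eqref{eq:mod} give
\[
0.98\log M'-\log2\le m\,I_\theta(y;\gamma\mid t)\le Cm\,h(r).
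\]
This proves the theorem.\qed

\subsection{Proof of Theorem \ref{thm:sparse}}

The family $\{p\}$ is admissible, and a function $T$ of positive strength exists. Lemma~\ref{lem:geom} gives $\Lambda\lesssim\min\{n,k^2\log(en)\}$. Considering the cases $k\le\sqrt n$ and $k>\sqrt n$ shows that this is $O(\min\{n,k^2\log(en/k)\})$. The vectors of $K-x_0$ are $2k$-sparse, so $\omega(0)^2\lesssim k\log(en/k)$. Part (a) now follows from Thm.~\ref{thm:main}(b).

For part (b), the standard Varshamov--Gilbert packing provides $M\ge2$ unit vectors $w_i\perp e_1$ that are $(k-1)$-sparse and pairwise at distance at least $1/2$, with $\log M\gtrsim k\log(en/k)$. The vectors $e_1\cos5r+w_i\sin5r$ are $k$-sparse and lie at angle $5r$ to $e_1$. Their pairwise $\dist$ is at least $\frac12\sin5r>2r$. Apply Thm.~\ref{thm:lower}.\qed

\end{document}
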